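# WELL-POSEDNESS AND POROSITY IN MIN-MAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $f$ be a $C^1$ function on a Banach space with a Lipschitz $C^1$ bump. Consider the bounded Lipschitz $C^1$ perturbations $g$ for which $f+g$ has mountain pass geometry between two given points. We prove that for a residual set of them the mountain pass problem for $f+g$ is well-posed; in particular, its value is a critical value. No Palais–Smale condition is assumed. The same holds for min-max problems over homology classes of positive degree with Noetherian coefficients. The bump is necessary for well-posedness. In contrast with minimization, the exceptional set need not be $\sigma$-porous in the sense used by Deville and Revalski, even for a smooth function on $\mathbf R^3$.

## 1. INTRODUCTION AND PRELIMINARIES

Let $M$ be a closed subset of a real Banach space $X$, and let $\mathcal F$ be a non-empty family of non-empty compact subsets of $M$. The *min-max problem* for a continuous function $u:M\to\mathbf R$ has the value
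$$c(u):=\inf_{A\in\mathcal F}\max_A u .$$
If $\mathcal F$ consists of the singletons, this is minimization. If $M=X$ and $\mathcal F$ consists of the images of the paths from $a$ to $b$, it is the *mountain pass problem* [AR]. We call the latter *admissible* if $c(u)>\max\{u(a),u(b)\}$.

Throughout, $Y$ is the Banach algebra of bounded Lipschitz $C^1$ functions on $X$, with the norm $\|g\|_Y:=\|g\|_\infty+\|g'\|_\infty$. A *bump* is a non-zero function with bounded support, and $B(x,r)$ is an open ball.

In minimization, a small perturbation makes up for a lack of compactness. This is the content of the principles of Ekeland [Ek], Borwein and Preiss [BP], and Deville, Godefroy and Zizler [DGZ1]. Suppose that $Y$ contains a bump and $f$ is proper, lower semicontinuous and bounded below. By [DGZ1], the minimization of $f+g$ is Tykhonov well-posed for a residual set of $g\in Y$. Deville and Revalski [DR] proved that the remaining $g$ form a $\sigma$-porous set. As in [DR], a set is *porous* if, for some $\lambda,r_0>0$, each ball of radius $r\le r_0$ contains a ball of radius $\lambda r$ missing the set. Countable unions of porous sets are *$\sigma$-porous*.

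We ask whether these two theorems have counterparts for saddle points. Without compactness, the value of an admissible mountain pass problem need not be a critical value, as $x^2+(1-x)^3y^2$ on $\mathbf R^2$ shows. The general theory provides only Palais–Smale sequences [BN, GP, Gh]. A small perturbation easily turns a term of such a sequence into a critical point, but that point need not lie at the new min-max level.

Several other perturbation results are known. The monotonicity method [St, Je] gives bounded Palais–Smale sequences for almost every value of a parameter, and their convergence requires further structure; see also [Lu]. The method of Marino and Prodi [MP] starts from a compact critical set with Fredholm Hessians. The generic principles for supinf problems in [KL, GKR] perturb in the variables of both players, which here would allow the perturbation to depend on the path.

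We first say what well-posedness should mean.

**Definition 1.1.** Let $c(u)$ be finite. A set $V\subset M$ is a *gate* for $u$ if there is $\varepsilon>0$ such that:

- (G1) every $A\in\mathcal F$ with $\max_Au<c(u)+\varepsilon$ contains a point $x\in V$ with $u(x)\ge c(u)$;
- (G2) for every $\eta>0$ there is $A\in\mathcal F$ with $\max_Au<c(u)+\eta$ and $u<c(u)-\varepsilon$ on $A\setminus V$.

The problem is *well-posed*, with *solution* $x_0$, if every neighborhood of $x_0$ in $M$ is a gate.

For singletons this is exactly Tykhonov well-posedness. For paths it says that every almost optimal path crosses the level $c(u)$ near $x_0$, and that no other place is an obstacle. The solution is unique, although other critical points on the same level are not excluded.

The next two propositions are special cases of our main result, Theorem 2.3.

**Proposition 1.2.** *Let $X$ have a Lipschitz $C^1$ bump, let $f\in C^1(X)$ and let $a,b\in X$. For every $g\in Y$ outside a set of the first category, the mountain pass problem for $f+g$ is well-posed whenever it is admissible. Its solution $x_g$ then satisfies*
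$$(f+g)(x_g)=c(f+g),\qquad (f+g)'(x_g)=0 .$$
*If $X$ is separable, one exceptional set serves for all pairs $a,b$.*

**Proposition 1.3.** *Let $X$ have a Lipschitz $C^1$ bump, and use integer coefficients. In each of the following cases, a residual set of the indicated $g$ makes the problem for $f+g$ well-posed, and its solution is a critical point at the level $c(f+g)$.*

*(i) $X=E\oplus F$ with $F$ closed and $1\le\dim E<\infty$; $S$ is a sphere of $E$ centered at $0$; $f\in C^1(X)$; and $\mathcal F$ consists of the supports of the relative cycles representing a generator of $H_{\dim E}(X,S)$. Here $g\in Y$ satisfies $\max_S(f+g)<\inf_F(f+g)$.*

*(ii) $M$ is a closed $C^1$ submanifold of $X$; $f\in C^1(M)$ is bounded below; and $\mathcal F$ consists of the supports of the cycles in a non-zero homology class of $M$ of positive degree. Here $g\in Y$ is arbitrary.*

Case (i) is the homological form of Rabinowitz's saddle point theorem [Ra], with the Palais–Smale condition removed. Two further results show how far one can go. First, the assumption on $X$ is exactly the right one.

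**Theorem 1.4.** *For a Banach space $X\ne\{0\}$ the following are equivalent:*

*(i) $X$ has a Lipschitz $C^1$ bump;*

*(ii) for all $f\in C^1(X)$ and $a,b\in X$, the set of $g\in Y$ for which the mountain pass problem for $f+g$ is admissible but not well-posed is of the first category;*

*(iii) some admissible mountain pass problem for some $u\in Y$ is well-posed.*

Second, the theorem of [DR] does not carry over, even if one asks only for the existence of a critical point.

**Theorem 1.5.** *There are a bounded $f\in C^\infty(\mathbf R^3)$ and points $a,b$ such that the mountain pass problem for $f+g$ is admissible whenever $\|g\|_Y<1$, and the set*
$$\{g\in Y:\ \|g\|_Y<1,\ c(f+g)\text{ is not a critical value of }f+g\}$$
*is not $\sigma$-porous in $Y$.*

The main theorem is proved in Section 2, and Theorems 1.4 and 1.5 in Section 3.

## 2. MAIN RESULT

In this section $M$ is a closed $C^1$ submanifold of $X$. Thus near each of its points a local $C^1$ diffeomorphism of $X$ carries $M$ onto an open part of a complemented subspace. We shrink these charts so that they are bi-Lipschitz. The case $M=X$ is included.

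Fix a closed, possibly empty, set $M_0\subset M$, a commutative Noetherian ring $\Lambda$ with unit, an integer $n\ge1$, and a non-zero singular homology class $\xi\in H_n(M,M_0;\Lambda)$. Let $\mathcal F$ be the family of supports of the relative cycles representing $\xi$. We call $u$ *admissible* if $c(u)>\sup_{M_0}u$, where $\sup\emptyset=-\infty$. The functional $c$ is monotone and commutes with the addition of constants, so it is $1$-Lipschitz for the sup-norm. Hence, for $f\in C^1(M)$, the set
$$Y_f:=\{g\in Y: f+g\text{ is admissible}\}$$
is open.

A set *carries* $\xi$ if it contains a member of $\mathcal F$. Thus $\{u<\ell\}$ carries $\xi$ if and only if $c(u)<\ell$. We shall repeatedly use two elementary facts.

- If $O\supset M_0$ and $I$ are open and $O\cup I$ carries $\xi$, then subdivision gives a representative $y+y'$ with $y$ in $O$ and $y'$ in $I$. The chain $\partial y'$ is then a reduced cycle in $O\cap I$.
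- If $y'$ lies in a contractible set, replacing it by any chain in that set with the same boundary does not change the class of $y+y'$.

We begin with a test for critical points and a characterization of well-posedness.

**Lemma 2.1.** *Let $f\in C^1(M)$, $g_j\to g\in Y_f$ in $Y$, and $p\in M$. Let $\psi_j\ge0$ be continuous functions on $M$ vanishing outside $B(p,r_j)$, where $r_j\to0$ and $\|\psi_j\|_\infty\to0$. If $c(f+g_j-\psi_j)<c(f+g_j)$ for all $j$, then $u:=f+g$ satisfies $u(p)=c(u)$ and $u'(p)=0$.*

*Proof.* Put $u_j=f+g_j$ and take $A_j\in\mathcal F$ with $\max_{A_j}(u_j-\psi_j)<c(u_j)$. Some $x_j\in A_j$ has $u_j(x_j)\ge c(u_j)$. Then $\psi_j(x_j)>0$ and $u_j(x_j)<c(u_j)+\|\psi_j\|_\infty$. So $x_j\to p$ and $u(p)=c(u)$. In particular $p\notin M_0$.

Suppose $u'(p)\neq0$, and work in a chart centered at $p$. There are a unit vector $v$ and $r,\kappa>0$ such that $B(0,3r)$ misses $M_0$ and $u_j'(x)v\ge\kappa$ on this ball for large $j$. Take a continuous $\zeta$ with values in $[0,1]$, equal to $1$ on $B(0,r)$ and to $0$ off $B(0,2r)$. The map $\Phi(x)=x-r\zeta(x)v$, extended by the identity, is homotopic to the identity relative to $M_0$. Hence $\Phi(A_j)$ carries $\xi$.

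The map $\Phi$ never increases $u_j$, and for large $j$ it decreases $u_j$ by at least $\kappa r>\|\psi_j\|_\infty$ wherever $\psi_j\ne0$. Thus $u_j<c(u_j)$ on $\Phi(A_j)$, a contradiction. $\square$

The first assertion below is an analogue of the Furi–Vignoli criterion [FV].

**Proposition 2.2.** *Let $u\in C^1(M)$ be admissible. The problem for $u$ is well-posed if and only if $u$ has gates of arbitrarily small diameter. In that case the solution $x_0$ is unique, $u(x_0)=c(u)$ and $u'(x_0)=0$. Moreover, the function $h\mapsto c(u+h)$ on $Y$ is Fréchet differentiable at $0$, with derivative $h\mapsto h(x_0)$.*

*Proof.* Any two gates meet: apply (G1) for the first to a set given by (G2) for the second. So solutions are unique, and gates whose diameters tend to $0$ converge to a point $x_0\in M$. Supersets of gates are gates, so this point is a solution. The converse is clear.

If $V$ is a gate with constant $\varepsilon$, and $h$ is continuous with $\|h\|_\infty\le\varepsilon/2$, then (G1) and (G2) give, respectively, the two inequalities
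$$c(u)+\inf_Vh\le c(u+h)\le c(u)+\sup_Vh .$$
Taking $V=M\cap B(x_0,r)$ yields $|c(u+h)-c(u)-h(x_0)|\le r\|h\|_Y$ for small $h\in Y$. The inequalities also show that $c(u-\psi)<c(u)$ whenever $\psi\geq 0$ equals a positive constant on $V$ and $\|\psi\|_\infty\le\varepsilon/2$. Lemma 2.1 now applies at $x_0$. $\square$

We can now state the main result.

**Theorem 2.3.** *Let $X$ have a Lipschitz $C^1$ bump, let $M,M_0,\xi$ be as above, and let $f\in C^1(M)$. Then the set*
$$T:=\{g\in Y_f:\text{ the min-max problem for }f+g\text{ is well-posed}\}$$
*contains a dense $G_\delta$-subset of $Y_f$.*

*Remark 2.4.* For Proposition 1.2 take $M=X$, $M_0=\{a,b\}$, $\Lambda=\mathbf Z$, and let $\xi$ be the class of a path from $a$ to $b$. The support of each representative of $\xi$ contains such a path, and each such path represents $\xi$. So the two families have the same value and the same gates.

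If $X$ is separable, apply the theorem to all pairs from a countable dense set. Any pair $a,b$ admissible for $u$ can be joined to such a pair by two segments on which $u<c(u)$. Appending these segments changes neither the value nor the gates.

In Proposition 1.3(i) take $M_0=S$. Every member of $\mathcal F$ meets $F$, because $S$ does not bound in $X\setminus F$, and this gives admissibility. In (ii) take $M_0=\emptyset$.

The proof requires two lemmas. Fix a non-increasing $C^\infty$ function $\theta$, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$, with $\theta'<0$ on $(1/2,1)$. Part (a) of the first lemma is Leduc's construction (see [DGZ2, Chapter II]). Part (b) is a version of condition (b) in [DR, Theorem 2.4], with a compact set in place of a point.

**Lemma 2.5.** *Let $X$ have a Lipschitz $C^1$ bump. There is a constant $C$ with the following properties.*

*(a) There is a positively homogeneous $C$-Lipschitz function $N\ge\|\cdot\|$ on $X$ which is $C^1$ off the origin.*

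*(b) For every non-empty compact set $K$ and $r>0$ there is $\chi_{K,r}\in Y$, with values in $[0,1]$, which equals $1$ near $K$, vanishes where $\operatorname{dist}(\cdot,K)\ge r$, and satisfies $\|\chi_{K,r}'\|_\infty\le C/r$. It is a finite sum of non-negative elements of $Y$, each vanishing outside a ball of radius $r$.*

*Proof.* Squaring and translating, we get a bump $b\ge0$ in $Y$ with $b(0)>0$. The function $I(x)=\int_0^\infty b(tx)\,dt$ is $C^1$ off $0$ and homogeneous of degree $-1$. On the unit sphere, $I$, $1/I$ and $I'$ are bounded. Take for $N$ a large multiple of $1/I$, with $N(0)=0$.

Choose $x_1,\dots,x_k\in K$ such that the sets $\{N(\cdot-x_i)<r/2\}$ cover $K$, and put $b_i=\theta(N(\cdot-x_i)/r)$. Take an even $m$ with $k^{1/m}\le2$, and set
$$\chi_0=0,\qquad \chi_i=1-\theta\big((b_1^m+\dots+b_i^m)^{1/m}\big).$$
The $\ell_m$-norm on $\mathbf R^k$ is at most twice the maximum norm, so $\|\chi_k'\|_\infty\le C/r$ with $C$ independent of $k$. Each difference $\chi_i-\chi_{i-1}$ is non-negative and vanishes off $B(x_i,r)$. Take $\chi_{K,r}=\chi_k$. $\square$

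The second lemma supplies the point near which we shall work.

**Lemma 2.6.** *Under the assumptions of Theorem 2.3, every non-empty open $U\subset Y_f$ contains some $g$ for which the hypotheses of Lemma 2.1 hold, with suitable $p$, $g_j$ and $\psi_j$.*

*Proof.* Call $(g,\psi)\in Y\times Y$ a *descent pair* if $\psi\ge0$ and $c(f+g-\psi)<c(f+g)$. If moreover $\psi=\psi^1+\dots+\psi^k$ with non-negative $\psi^i\in Y$, then $(g-\psi^1-\dots-\psi^{i-1},\psi^i)$ is a descent pair for some $i$. We call this *splitting*.

Let $(g,\psi)$ be a descent pair and let $r,\delta>0$. We construct a descent pair $(\tilde g,\tilde\psi)$ with
$$\operatorname{supp}\tilde\psi\subset\operatorname{supp}\psi,\quad \operatorname{diam}\operatorname{supp}\tilde\psi\le2r,\quad\|\tilde\psi\|_Y\le\delta,\quad\|\tilde g-g\|_Y\le\|\psi\|_Y+2\delta ,$$
where supports are taken to be closed.

Choose $k$ with $(1+C/r)\|\psi\|_Y\le k\delta$. Splitting into equal parts gives a descent pair $(g^*,\psi/k)$ with $\|g^*-g\|_Y\le\|\psi\|_Y$. Take $A\in\mathcal F$ with $\max_A(f+g^*-\psi/k)<c(f+g^*)$, and put $\varphi=\chi_{A,r}\psi/k$. Since $\varphi=\psi/k$ on $A$, the pair $(g^*,\varphi)$ is a descent pair. Also $\|\varphi\|_Y\le\delta$.

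By Lemma 2.5, $\varphi=\sum_i\varphi^i$, where each $\varphi^i\geq 0$ is supported in $\operatorname{supp}\psi$ and in a closed ball of radius $r$. Choose $k'$ with $\sum_i\|\varphi^i\|_Y\le k'\delta$. Split $\varphi$ into $k'$ equal parts, and then split the selected part into the pieces $\varphi^i/k'$. Each of these two operations moves the first coordinate by at most $\delta$. This gives $(\tilde g,\tilde\psi)$.

Now start from $g_0\in U$ and a constant function $\psi_0=\delta_0>0$, where $B(g_0,5\delta_0)\subset U$. Iterate the construction with $r=\delta=2^{-j}\delta_0$, $j\geq1$. The $g_j$ converge to some $g\in U$. The sets $M\cap\operatorname{supp}\psi_j$ are non-empty, closed and nested, and their diameters tend to $0$. Let $p$ be their common point. $\square$

*Proof of Theorem 2.3.* We shall prove the following.

$(*)$ *For every non-empty open $U\subset Y_f$ and every $r>0$ there are a non-empty open $U'\subset U$ and a set $W$ of diameter less than $r$ which is a gate for $f+g$ for all $g\in U'$.*

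The union of all such $U'$, for a fixed $r$, is then open and dense in $Y_f$. Baire's theorem and Proposition 2.2 finish the proof.

The idea is to dig a narrow valley along part of an almost optimal cycle and then block it with finitely many dams. One of the dams will be the gate.

**Step 1. A small ball.** Take $g\in U$, $p$, $g_j$ and $\psi_j$ from Lemma 2.6, and put $u=f+g$. By Lemma 2.1, $u(p)=c(u)$ and $u'(p)=0$. Use a chart to identify $M$ near $p$ with a neighborhood of $0$ in a subspace $Z$, the range of a projection $\Pi$. Until the end of the proof, balls and distances are those of $Z$, and Lemma 2.5 is applied in $Z$. The letter $C$ denotes constants depending only on $N$, $\theta$, $n$ and the chart.

Fix $\delta>0$. Choose $\rho\in(0,1)$ so small that $D:=B(0,3\rho)$ lies well inside the chart, misses $M_0$, has diameter less than $r$ in $X$, and satisfies $\|u'\|\le\delta/2$ on $D$. For a sufficiently large $j$, put $u_1=f+g_j$ and $u_0=u_1-\psi_j$. Then $\|g_j-g\|_Y<\delta$, the functions $u_0$ and $u_1$ agree off $B(0,\rho)$, and we can fix levels
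$$\sup_{M_0}u_1<c(u_0)<t<t_1<t_2<t_3<c(u_1)$$
such that
$$\|u_1'\|\le\delta\quad\text{and}\quad|u_1-t|\le4\delta\rho\quad\text{on }D. \tag{2.1}$$

**Step 2. A polyhedron and a finite set which blocks it.** Put $L=\{u_1<t\}$. Since $\{u_0<t\}\subset L\cup B(0,\rho)$, the class $\xi$ has a representative $y+y'$ with $y$ in $L$ and $y'$ in $B(0,\rho)$. By subdivision and straightening, $\partial y'$ is homologous in the open set $L\cap B(0,\rho)$ to a cycle made of affine simplices. Taking the cone over this cycle with vertex $0$, we obtain a compact polyhedron $K\subset B(0,\rho)$, of dimension at most $n$, such that
$$L\cup K\ \text{ carries }\xi. \tag{2.2}$$

Triangulate $K$ so finely that every simplex meeting $\{u_1\le t_2\}$ lies in $\{u_1<t_3\}$. Let $K_0$ be the union of these simplices. Let $Q$ be the set of barycenters of the $n$-simplices not contained in $K_0$. Then $u_1>t_2$ on $Q$. Moreover $K\setminus Q$ deformation retracts onto the union of $K_0$ and the $(n-1)$-skeleton, so
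$$H_n(K\setminus Q,K_0;\Lambda)=0. \tag{2.3}$$

*Claim 1. Let $R'>0$ and $\Omega_s=\{x:\operatorname{dist}(x,K)<s,\ \operatorname{dist}(x,Q)>R'\}$. For all small $s>0$, the set $\{u_1<t_1\}\cup\Omega_s$ does not carry $\xi$.*

Let $\pi$ be a retraction of a neighborhood of $K$ onto $K$. By compactness, $\|\pi x-x\|\to0$ uniformly as $\operatorname{dist}(x,K)\to0$. So for small $s$ we have $\pi(\Omega_s)\subset K\setminus Q$. Also, by (2.1), the segment $[x,\pi x]$ lies in $D\cap\{u_1<t_2\}$ whenever $x\in\Omega_s$ and $u_1(x)<t_1$.

Suppose that $y+y'$ represents $\xi$, with $y$ in $\{u_1<t_1\}$ and $y'$ in $\Omega_s$. Then $\partial y'$ is homologous in $D\cap\{u_1<t_2\}$ to $\pi_\#\partial y'$. The latter cycle lies in $K_0$ and bounds $\pi_\#y'$ in $K\setminus Q$. By (2.3) it bounds in $K_0$. Hence $y'$ can be replaced by a chain in $D\cap\{u_1<t_3\}$. This contradicts $t_3<c(u_1)$ and proves the claim.

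**Step 3. The valley and the dams.** For $q\in Q$, let $E_q$ be the $n$-dimensional subspace parallel to the simplex containing $q$. Choose a projection $P_q$ of $Z$ onto $E_q$ of norm at most $n$. Write $x=q+e+w$, where $e=P_q(x-q)$, and define the boxes
$$W_q(R)=\{x:N(e)<R,\ N(w)<R\}.$$
Fix $R>0$ so small that the boxes $W_q(4R)$ are pairwise disjoint, lie in $B(0,\rho)\cap\{u_1>t_2\}\cap\{\chi_{K,\rho}=1\}$, and meet $K$ exactly in their sections $\{w=0\}$. Put
$$d_q=\theta\Big(\frac{N(e)}R\Big)\theta\Big(\frac{N(w)}R\Big),\qquad\zeta_q=\theta\Big(\frac{N(e)}{4R}\Big)\theta\Big(\frac{N(w)}{4R}\Big).$$
Choose $R'>0$ such that $d_q=1$ on the closed ball of radius $R'$ about $q$, for each $q$. Then choose $s<\min\{R,\rho\}$ such that Claim 1 holds and $2\delta s<t_1-t$. Define
$$\beta=\sum_q\zeta_q\,\theta\big(N(w)/s\big)+\Big(1-\sum_q\zeta_q\Big)\chi_{K,s},$$
where each summand uses the coordinates at its own $q$. This $C^1$ function takes values in $[0,1]$, equals $1$ on $K$, and vanishes where $\operatorname{dist}(\cdot,K)\ge s$. It equals $\theta(N(w)/s)$ on $W_q(2R)$, and $\|\beta'\|_\infty\le C/s$.

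For $\lambda\in[0,1]^Q$ put
$$\varphi_\lambda=t+\delta s\Big(1-\beta\,\big(1-\sum_q\lambda_qd_q\big)\Big)+10\,\delta\rho\,(1-\chi_{K,\rho}).$$
Then $\varphi_\lambda\ge t$ and $\|\varphi_\lambda'\|_\infty\le C\delta$.

We take a smooth minimum of $u_1$ and $\varphi_\lambda$. Let $\mu$ be a $C^1$ function on $\mathbf R$ with $0\le\mu'\le1$ and $\tau^+\le\mu(\tau)\le\tau^++\delta s/2$, such that $\mu(\tau)=\tau^+$ for $|\tau|\ge\delta s/2$. Put
$$v_\lambda=u_1-\mu(u_1-\varphi_\lambda)\ \text{ on }D,\qquad v_\lambda=u_1\ \text{ on }M\setminus D .$$
On $D$ we have
$$\min\{u_1,\varphi_\lambda\}-\delta s/2\le v_\lambda\le\min\{u_1,\varphi_\lambda\}. \tag{2.4}$$

By (2.1), the function $k_\lambda=v_\lambda-u_1$ vanishes off $B(0,2\rho)$, is bounded by $5\delta\rho$, and has derivative bounded by $C\delta$. The formula $k_\lambda(\Pi x)\,\theta(N(x-\Pi x)/\rho)$, read in the chart, extends it to an element of $Y$ of norm at most $C\delta$. Consequently, if $\delta$ was chosen small enough, **each $v_\lambda$ is the restriction to $M$ of $f+g_\lambda$ for some $g_\lambda\in U$.**

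Write $\mathbf 0$ and $\mathbf 1$ for the constant choices of $\lambda$. Since $\varphi_{\mathbf 0}=t$ on $K$, (2.2) and (2.4) give $c(v_{\mathbf 0})\le t$. On the other hand, (2.4) gives
$$\{v_{\mathbf 1}<t+\delta s/2\}\subset\{u_1<t_1\}\cup\Omega_s,$$
so $c(v_{\mathbf 1})>t$ by Claim 1.

Raise the coordinates of $\lambda$ from $0$ to $1$, one at a time. The value $c(v_\lambda)$ changes continuously. Hence there is $q\in Q$ such that, while $\lambda_q$ alone is raised, $c(v_\lambda)$ takes every value in some interval $(t,t')$ with $t<t'<t+\delta s$. From now on only this $\lambda_q$ varies. Put
$$W=W_q(2R),\qquad W'=\{N(e)\le R,\ N(w)\le R\}.$$
The functions $v_\lambda$ all agree off $W'$. On $W$ we have $u_1-\varphi_\lambda>\delta s$, so $v_\lambda=\varphi_\lambda$ there. In particular,
$$v_\lambda=t+\delta s\big(1-\theta(N(w)/s)\big)\quad\text{on }W\setminus W'. \tag{2.5}$$

**Step 4. Choice of the level.** The annulus $\Sigma=\{w=0,\ R<N(e)<2R\}$ has the homotopy type of $S^{n-1}$. Fix a cycle $\sigma$ generating its reduced homology in degree $n-1$. The box $W$ is star-shaped, so $\sigma=\partial\omega$ for a chain $\omega$ in $W$. For an open set $O\supset M_0\cup\Sigma$, define
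$$\mathcal C(O)=\{m\in\Lambda:\ y+m\omega\text{ is a relative cycle representing }\xi\text{ for some chain }y\text{ in }O\}.$$
This set increases with $O$. If it is non-empty, it is a coset of the ideal $\mathcal C_0(O)$ defined in the same way with $0$ in place of $\xi$.

For $\ell\in(t,t')$ put $O_\ell=\{v_\lambda<\ell\}\setminus W'$, which does not depend on $\lambda_q$. We assert that $\mathcal C(O_\ell)$ is constant on some subinterval. If it is empty at some level, it is empty at all lower levels. Otherwise, since $\Lambda$ is Noetherian, the increasing family of ideals $\mathcal C_0(O_\ell)$ has a maximal member. From that level on the ideals are constant, and so are their nested cosets.

Thus there are $\ell_0$, $\varepsilon>0$ and a set $\mathcal C$ such that
$$[\ell_0-3\varepsilon,\ell_0+3\varepsilon]\subset(t,t'),\qquad\mathcal C(O_\ell)=\mathcal C\ \text{ for }|\ell-\ell_0|\le3\varepsilon. \tag{2.6}$$
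Fix $\lambda_q$ so that $v:=v_\lambda$ has $c(v)=\ell_0$.

**Step 5. $W$ is a gate for all nearby functions.** Let $\tilde v=v+h$, where $h\in Y$ is small and, in particular, $\|h\|_\infty<\varepsilon$. For $|\ell-\ell_0|\le2\varepsilon$ put
$$\tilde O_\ell=\{\tilde v<\ell\}\setminus W',\qquad\tilde I_\ell=\{\tilde v<\ell\}\cap W,\qquad J_\ell=\tilde O_\ell\cap\tilde I_\ell .$$
Since $O_{\ell_0-3\varepsilon}\subset\tilde O_\ell\subset O_{\ell_0+3\varepsilon}$, we have $\mathcal C(\tilde O_\ell)=\mathcal C$.

We check that $J_\ell$ deformation retracts onto $\Sigma$. By (2.5) and (2.6), $\Sigma\subset J_\ell$. Moreover, every point of $J_\ell$ has $N(w)<s<R$, and hence $R<N(e)<2R$.

At a point of $W\setminus W'$ where $\tilde v=\ell$, the value of $v$ lies in the compact interval in (2.6). There $N(w)/s$ lies in a fixed compact subset of $(1/2,1)$. So the derivative of $v$ in the direction $w/N(w)$, which is $-\delta\theta'(N(w)/s)$, is at least some $\kappa>0$ independent of $h$ and $\ell$. If $\|h\|_Y$ is small enough, the derivative of $\tilde v$ in this direction is positive too. Thus $\tau\mapsto\tilde v(q+e+\tau w)$ can cross the level $\ell$ only upwards, and shrinking $w$ to $0$ gives the required deformation.

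*Claim 2. For $\ell,\ell'\in[\ell_0-2\varepsilon,\ell_0+2\varepsilon]$, the set $\tilde O_{\ell'}\cup\tilde I_\ell$ carries $\xi$ if and only if $m\sigma$ bounds in $\tilde I_\ell$ for some $m\in\mathcal C$.*

Suppose that $y+m\omega$ represents $\xi$ with $y$ in $\tilde O_{\ell'}$, and that $m\sigma=\partial y'$ with $y'$ in $\tilde I_\ell$. Then $y+y'$ represents $\xi$, because $W$ is contractible.

Conversely, let $y+y'$ represent $\xi$, with $y$ in $\tilde O_{\ell'}$ and $y'$ in $\tilde I_\ell$. The cycle $\partial y'$ lies in $J_{\min\{\ell,\ell'\}}$, so it is homologous there to some $m\sigma$. After moving a chain of this set from $y'$ to $y$, we may assume that $\partial y'=m\sigma$. Then $y+m\omega$ represents $\xi$, so $m\in\mathcal C$. This proves the claim.

The condition in Claim 2 does not involve $\ell'$, and $\tilde O_\ell\cup\tilde I_\ell=\{\tilde v<\ell\}$. Writing $\tilde c=c(\tilde v)\in(\ell_0-\varepsilon,\ell_0+\varepsilon)$, we conclude that
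$$\tilde O_{\ell'}\cup\tilde I_\ell\ \text{ carries }\xi\iff\ell>\tilde c .$$
The choice $(\ell',\ell)=(\tilde c+\varepsilon,\tilde c)$ gives (G1) for $W$. The choice $(\ell',\ell)=(\tilde c-\varepsilon,\tilde c+\eta)$, with $0<\eta<\varepsilon$, gives (G2). Hence $(*)$ holds, with $U'$ a small ball about $g_\lambda$. $\square$

*Remark 2.7.* For $n\ge2$, the family of images of maps of an $n$-disc with prescribed boundary values may have a larger min-max value than the corresponding homological family. Theorem 2.3 concerns the homological value. Steps 2, 4 and 5 use homology, and we do not know whether the theorem holds for those homotopy classes. For paths the two values agree, by Remark 2.4.

## 3. SHARPNESS OF THE MAIN RESULT

*Proof of Theorem 1.4.* Proposition 1.2 gives (i)$\Rightarrow$(ii). For (ii)$\Rightarrow$(iii), take a non-zero $x^*\in X^*$, the function $f=\cos x^*$, and points with $x^*(a)=-\pi$ and $x^*(b)=\pi$. All small perturbations are admissible, so one of them is well-posed.

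Assume (iii), with solution $x_0$ and value $c$. The components $C_a$ and $C_b$ of $\{u<c\}$ containing $a$ and $b$ are distinct. The function $\varphi_a$, equal to $(c-u)^2$ on $C_a$ and to $0$ elsewhere, belongs to $Y$, because $u=c$ on the boundary of $C_a$. Define $\varphi_b$ likewise.

Let $\varepsilon$ be a constant for the gate $B(x_0,1)$, and take $r>0$ with $2r\|u'\|_\infty<\varepsilon$. Apply (G2) to the gate $B(x_0,r)$. The first and last points of the resulting path in the closure of this ball are points $x_a\in C_a$ and $x_b\in C_b$. Put $v=x_b-x_a$ and
$$\varphi(x)=\varphi_a(x)\,\varphi_b(x+v).$$
Then $\varphi\in Y$ and $\varphi(x_a)>0$.

Suppose $\varphi(x)\ne0$. Go from $a$ to $x$ in $C_a$, then along the segment $[x,x+v]$, and then to $b$ in $C_b$. On this path $u<c+\varepsilon$, and $u<c$ off the segment. By (G1) the segment meets $B(x_0,1)$, so $\|x-x_0\|<1+2r$. Thus $\varphi$ is a bump. $\square$

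*Proof of Theorem 1.5.* We build a function whose mountain pass value behaves like a weighted average of the values of $g$ along a sequence tending to infinity.

**Step 1. A model for the value.** Put $\varepsilon_i=10^{-i^2}$ for $i\geq1$. Let $[y]_i$ be the point of $\varepsilon_i\mathbf Z$ with $[y]_i-\varepsilon_i/2\le y<[y]_i+\varepsilon_i/2$. For $t\in\ell_\infty$ define
$$S_t(s)=\sum_{i\ge1}2^{-i}[s-t_i]_i,\qquad\gamma(t)=\inf\{s:S_t(s)>0\}.$$
The function $S_t$ is strictly increasing, and $|\gamma(t)|\le\|t\|_\infty+1/20$. The function $\gamma$ is monotone and commutes with the addition of constants, so it is $1$-Lipschitz.

Put $z_i=(10i,0,0)$, $t(g)=(g(z_i))_i$ and $e=(\varepsilon_i/10)_i$. We shall construct $f$, $a$ and $b$, with $f(a)=f(b)=-5$, such that
$$\gamma(t(g)-e)\le c(f+g)\le\gamma(t(g)+e)\qquad\text{whenever }\|g\|_Y<1. \tag{3.1}$$
Both bounds lie in $(-2,2)$, so admissibility will follow.

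**Step 2. Construction of $f$.** Consider the tree of finite sequences $\nu=(y_1,\dots,y_m)$ with $y_i\in\varepsilon_i\mathbf Z\cap[-4,4]$. Its root, the empty sequence, will be $a$. Call $\nu$ an *exit* if
$$\sum_{i\le m}2^{-i}y_i>4\cdot2^{-m}.$$
Add a ray starting at a new point $b$, and join each exit by an edge to its own vertex on the ray.

Embed this locally finite graph in $\mathbf R^3$ as a closed, locally finite polygonal graph $\Gamma$. Arrange that the tree edge leading to a vertex $\nu$ of length $m$ has an interior point $p_\nu\in B(z_m,\varepsilon_m/20)$. This is possible by general position, since each length has finitely many vertices and $z_m\to\infty$.

Choose disjoint balls $D_\nu\subset B(z_m,\varepsilon_m/20)$ about the points $p_\nu$, each meeting $\Gamma$ only in the interior of that edge. Let $f_1\ge-5$ be a smooth function which equals $-5$ off these balls and whose maximum on $D_\nu$ is
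$$f_1(p_\nu)=y_m-\varepsilon_m/2 .$$
Let $\pi$ be a retraction of an open neighborhood $O$ of $\Gamma$ onto $\Gamma$. Shrinking $O$, we may assume that
$$|f_1(x)-f_1(p_\nu)|+\|x-p_\nu\|<\varepsilon_m/20\quad\text{whenever }x\in O,\ \pi x=p_\nu. \tag{3.2}$$
Take a smooth $f_2:\mathbf R^3\to[0,10]$ equal to $0$ on $\Gamma$ and to $10$ off $O$. Put $f=f_1+f_2$.

To prove (3.1), write $t=t(g)$. Let $\gamma(t+e)<s<2$ and put $y_i=[s-t_i-e_i]_i$. Since $S_{t+e}(s)>0$, the sequence $(y_1,\dots,y_m)$ is an exit for large $m$. Consider the path in $\Gamma$ from $a$ through this exit to $b$. On its $i$-th ball,
$$f+g\le y_i-\varepsilon_i/2+t_i+\varepsilon_i/20<s,$$
and elsewhere $f+g<-4$. This proves the upper bound.

Suppose that the lower bound fails. Choose $s>-2$ with $c(f+g)<s<\gamma(t-e)$, and a path on which $f+g<s$. This path stays in $O$. Its projection to $\Gamma$ traverses all the edges from $a$ to some exit $(y_1,\dots,y_m)$. By (3.2),
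$$y_i-\varepsilon_i/2+t_i-e_i<s\qquad(i\le m),$$
so $y_i\le[s-t_i+e_i]_i$. Therefore
$$S_{t-e}(s)\ge\sum_{i\le m}2^{-i}y_i-4\cdot2^{-m}>0,$$
which contradicts $s<\gamma(t-e)$.

**Step 3. Centered perturbations.** Call $g$ *centered* if $\|g\|_Y<1$ and, with $t=t(g)$, the numbers $\operatorname{dist}(\gamma(t)-t_i,\varepsilon_i\mathbf Z)$ are less than $\varepsilon_i/4$ for all $i$ and vanish for all but finitely many $i$. The zero function is centered. We need two facts about a centered $g$.

*(A) For every $j$ there are centered functions $\tilde g$ arbitrarily close to $g$ such that $f+\tilde g$ has no critical point at the level $c(f+\tilde g)$ in the closed ball $\overline B(0,j)$.*

Put $s=\gamma(t)$. Every term of $S_t$ is constant near $s$, so $S_t$ is continuous at $s$ and $S_t(s)=0$. If $|t_i'-t_i|<\varepsilon_i/4$ for all $i$, then $S_{t'}(s)=0$ as well, so $\gamma(t')=s$. In view of (3.1), this gives $c(f+g)=s$. It also shows that all sufficiently small modifications of $g$ supported in a fixed compact set are centered and have the same value $s$.

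By one such modification make $g$ smooth near $\overline B(0,j)$. By another, add a small constant near this ball, chosen by Sard's theorem so that $s$ becomes a regular value there. This proves (A).

*(B) For all large $m$, every $g^*$ with $\|g^*-g\|_Y\le\varepsilon_m/20$ lies within $C\varepsilon_{m+1}$ of a centered function, where $C$ is an absolute constant.*

Put $t^*=t(g^*)$, $s=\gamma(t^*)$ and $x_i=s-t_i^*$. Each $x_i$ differs from $\gamma(t)-t_i$ by at most $\varepsilon_m/10$. So, for large $m$,
$$\operatorname{dist}(x_i,\varepsilon_i\mathbf Z)<\varepsilon_i/4\qquad(i\le m).$$
The first $m$ terms of $S_{t^*}$ are therefore constant near $s$. Rounding changes the sum of the other terms by at most $2^{-m}\varepsilon_{m+1}/2$. Since $S_{t^*}$ changes sign at $s$, the number
$$\Delta=\sum_{i\le m}2^{-i}[x_i]_i+\sum_{i>m}2^{-i}x_i$$
satisfies $|\Delta|\le2^{-m}\varepsilon_{m+1}/2$. Put $r_m=2^m\Delta$ and, for $i>m$,
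$$y_i=[x_i-2r_{i-1}]_i,\qquad r_i=2r_{i-1}+y_i-x_i .$$
For $i>m$ we have $|r_i|\le\varepsilon_i/2$ and $|y_i-x_i|\le2\varepsilon_{m+1}$. Telescoping gives
$$\sum_{i\le m}2^{-i}[x_i]_i+\sum_{i>m}2^{-i}y_i=0 .$$
Add to $g^*$ multiples of disjointly supported translates of a fixed bump, so that its value at $z_i$ becomes $s-y_i$ for $i>m$ and is unchanged for $i\le m$. This changes $g^*$ by at most $C\varepsilon_{m+1}$ in $Y$. For the new function we have $S(s)=0$, hence $\gamma=s$. For large $m$ its norm is less than $1$, so it is centered. This proves (B).

**Step 4. Conclusion.** We use the usual nested-ball argument (cf. [Za]). Let $P_1,P_2,\dots$ be porous subsets of $Y$, with constants $\lambda_1,\lambda_2,\dots$. We construct nested closed balls $\mathcal B_j$ in $Y$, with centered centers and radii tending to $0$. Each $\mathcal B_j$, $j\ge1$, will miss $P_j$, and for $g\in\mathcal B_j$ the function $f+g$ will have no critical point at the level $c(f+g)$ in $\overline B(0,j)$.

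Start with $\mathcal B_0=\overline B(0,1/2)$. Given $\mathcal B_{j-1}$, use (A) to find a centered $\tilde g$ in its interior with the required absence of critical points. By compactness of $\overline B(0,j)$ and continuity of $c$, this property holds throughout a neighborhood of $\tilde g$ contained in $\mathcal B_{j-1}$.

For large $m$, the ball $B(\tilde g,\varepsilon_m/20)$ lies in that neighborhood and contains a ball $B(g^*,\lambda_j\varepsilon_m/20)$ missing $P_j$. Since $\varepsilon_{m+1}/\varepsilon_m\to0$, fact (B) provides a centered function in this last ball when $m$ is large. Take for $\mathcal B_j$ a sufficiently small closed ball about it.

The common point $g$ of the balls $\mathcal B_j$ belongs to no $P_j$, and $c(f+g)$ is not a critical value of $f+g$. So no countable union of porous sets covers the set in the statement. $\square$

*Remark 3.1.* By Proposition 1.2 the set in Theorem 1.5 is of the first category. Thus the category theorem of [DGZ1] extends to mountain passes of $C^1$ functions, while its porous refinement in [DR] does not.
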